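# A Short Proof that Chordality, Completability and Constraint Nondegeneracy are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Qi says that a finite simple graph $G$ is chordal exactly when every positive semidefinite completion of every real $G$-partial positive definite matrix, with all diagonal entries prescribed, is constraint nondegenerate. By a theorem of Grone, Johnson, Sá and Wolkowicz, chordality is also equivalent to positive definite and to positive semidefinite completability. We prove the equivalence of all four conditions by one short cycle of implications, without assuming either theorem or any structure theory of chordal graphs. Nondegeneracy follows from inspecting a single column of a matrix, and completability follows from nondegeneracy by shifting the diagonal.

**Key words:** Chordal graph, simplicial vertex, constraint nondegeneracy, matrix completion.

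**AMS subject classifications.** 15A83, 90C22, 05C50

## 1 Introduction

Chordal graphs are the patterns for which the positive semidefinite completion problem can be decided clique by clique [5]. Qi [8, Thm. 3.7] found that they are also characterized by constraint nondegeneracy, a regularity condition of *semidefinite programming* (SDP). In this paper we give a simpler, self-contained proof of the whole of that theorem.

We first fix the terminology. Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. A *clique* is a set of pairwise adjacent vertices, and $G$ is *chordal* if it has no chordless cycle of length at least $4$. Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, and put
$$\mathcal S_G:=\{Z\in\mathcal S^n \mid Z_{ij}=0 \text{ whenever } i\ne j \text{ and } (i,j)\notin E\}.$$
The orthogonal projection $\pi:\mathcal S^n\to\mathcal S_G$ keeps the diagonal and edge entries and sets the others to zero.

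A *$G$-partial matrix* prescribes the diagonal and edge entries, so we identify it with a matrix $A\in\mathcal S_G$. Its *completions* are the $X\in\mathcal S^n$ with $\pi(X)=A$. It is *$G$-partial positive (semi)definite* if the principal submatrix $A_{CC}$ is positive (semi)definite for each clique $C$. Qi's theorem is the equivalence of the following conditions, in which nondegeneracy is meant in the sense of Definition 2.1.

- **(i)** $G$ is chordal.
- **(ii)** Each $G$-partial positive definite matrix admits a positive definite completion.
- **(iii)** Each $G$-partial positive semidefinite matrix admits a positive semidefinite completion.
- **(iv)** Each positive semidefinite completion of a $G$-partial positive definite matrix is constraint nondegenerate.

The proof in [8] has three separate parts. The equivalence of (i), (ii) and (iii) is imported from Grone, Johnson, Sá and Wolkowicz [5], who fill in the missing entries along a chain of chordal graphs. The implication (i) ⇒ (iv) uses the eigenvector criterion of [2], a perfect elimination ordering [9], an invariance lemma and a column-by-column calculation. The converse rests on an explicit example, which covers chordless cycles of length $4$ but fails for longer ones (see Example 4.3). Recently, Sekiguchi and Tanigawa [10, Prop. 4.6] recovered (i) ⇒ (iv), in a more general complex setting, by an induction over clique-sums.

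We prove instead the cycle
$$\text{(i)}\Rightarrow\text{(iv)}\Rightarrow\text{(ii)}\Rightarrow\text{(iii)}\Rightarrow\text{(i)}.$$
There are two savings. First, degeneracy of $X$ produces a nonzero $Z\in\mathcal S_G$ with $XZ=0$. If we choose a simplicial vertex *among the indices of the nonzero columns of $Z$*, then one column gives a contradiction. No ordering, eigenbasis or clique-sum decomposition is needed. Second, (iv) implies (ii) in a few lines, for any graph. The hard direction of [5] thus becomes a consequence of the argument rather than an input, and no degenerate completion has to be constructed.

The ingredients have earlier sources. Testing a column of $Z$ against a positive definite clique block is Qi's idea [8, Lem. 3.3]. Elimination at simplicial vertices also underlies the duality approach to the completion theorem in [1, 7]. The equation $XZ=0$ is the standard test for degeneracy; see [2], [6, Sec. 2] and [10, Prop. 2.1]. It is well known that nondegeneracy implies the Slater condition (see [3]), and a dual form of this fact for completions is recorded in [10, Sec. 3.1]. The two easy implications (ii) ⇒ (iii) ⇒ (i) follow [5], and Lemma 3.1 is due to Dirac [4]. Our contribution is the shortened route, and we prove each of these facts in the form in which it is used.

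Section 2 contains the one fact about nondegeneracy that we need, and Section 3 proves the theorem. Section 4, on which the proof does not depend, discusses explicit degenerate completions. Section 5 concludes.

**Notation:** $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite, and $\lambda_{\min}$ is the smallest eigenvalue. We write $\langle X,Y\rangle:=\operatorname{Trace}(X^TY)$ and $\|X\|^2:=\langle X,X\rangle$. For $U\subseteq V$, $G[U]$ is the induced subgraph, and $N[U]$ consists of $U$ and all neighbours of its vertices.

## 2 Nondegeneracy of a Completion

The tangent cone to the positive semidefinite cone at $X\succeq0$ is the closed convex cone
$$T(X):=\operatorname{cl}\{(P-X)/t \mid P\succeq0,\ t>0\}. \tag{1}$$
The largest subspace that it contains is $\operatorname{lin}T(X)=T(X)\cap(-T(X))$.

**Definition 2.1** *A completion $X\succeq0$ of a $G$-partial matrix is constraint nondegenerate if*
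$$\pi(\operatorname{lin}T(X))=\mathcal S_G, \tag{2}$$
*and degenerate otherwise.*

This is [8, Def. 2.1] for the completion constraints, because the constraint map used there is $\pi$ followed by a linear isomorphism $\mathcal S_G\to\mathbb R^{n+|E|}$.

**Lemma 2.2** *If $X\succeq0$ is degenerate, then $XZ=0$ for some nonzero $Z\in\mathcal S_G$.*

**Proof.** Since (2) fails, some nonzero $Z\in\mathcal S_G$ is orthogonal to $\pi(\operatorname{lin}T(X))$, and hence to $\operatorname{lin}T(X)$. For every $M\in\mathbb R^{n\times n}$ we have $(I\pm tM)^TX(I\pm tM)\succeq0$. Taking these matrices as $P$ in (1) and letting $t\downarrow0$ shows that $\pm(M^TX+XM)\in T(X)$. Therefore
$$0=\langle Z,\ M^TX+XM\rangle=2\langle XZ,\ M\rangle$$
for every $M$, so $XZ=0$. □

## 3 Chordality, Nondegeneracy and Completability

A vertex $v$ is *simplicial* if $N[\{v\}]$ is a clique. We need only the following fact about chordal graphs. The proof is a familiar maximality argument, included for completeness.

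**Lemma 3.1** (Dirac [4]) *A chordal graph with at least one vertex has a simplicial vertex.*

**Proof.** We use induction on the number of vertices. In a complete graph every vertex is simplicial. Otherwise some vertex has a non-neighbour, so there is a maximal nonempty set $U$ such that $G[U]$ is connected and $N[U]\ne V$. Put $K:=N[U]\setminus U$ and $R:=V\setminus N[U]\neq\emptyset$. No edge joins $U$ to $R$.

For $s\in K$, maximality gives $N[U\cup\{s\}]=V$, so $s$ is adjacent to all of $R$. Moreover, $K$ is a clique. Indeed, if distinct $s,s'\in K$ were not adjacent, then a shortest path from $s$ to $s'$ with interior in $U$, closed up through a vertex of $R$, would be a chordless cycle of length at least $4$.

By induction, the chordal graph $G[R]$ has a simplicial vertex $v$. In $G$, the set $N[\{v\}]$ is the union of $K$ and a clique contained in $R$, so it is a clique. □

We can now prove (i) ⇒ (iv).

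**Theorem 3.2** *Let $G$ be chordal and let $A$ be $G$-partial positive definite. Then every completion $X\succeq0$ of $A$ is constraint nondegenerate.*

**Proof.** Suppose not, and take $Z$ from Lemma 2.2. Let $W\neq\emptyset$ be the set of indices of its nonzero columns. By symmetry, $W$ also indexes its nonzero rows. Choose a simplicial vertex $v$ of the chordal graph $G[W]$, and let $z\neq0$ be column $v$ of $Z$. Since $Z\in\mathcal S_G$, the vector $z$ vanishes outside the clique $C:=N[\{v\}]\cap W$. Now $Xz=0$ gives the contradiction
$$0=z^TXz=z_C^TA_{CC}\,z_C>0. \qquad\square$$

To pass to completability, define for any $A\in\mathcal S_G$
$$\mu(A):=\max\{\lambda_{\min}(X)\mid X\in\mathcal S^n,\ \pi(X)=A\}.$$
The maximum is attained. Indeed, the completions with $\lambda_{\min}(X)\ge\lambda_{\min}(A)$ form a closed set containing $A$, and this set is bounded because their eigenvalues are bounded below and sum to $\operatorname{Trace}(A)$.

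Thus $A$ has a positive semidefinite completion exactly when $\mu(A)\ge0$, and a positive definite one exactly when $\mu(A)>0$. Since $\pi(I)=I$, we also have
$$\mu(A+cI)=\mu(A)+c\qquad(c\in\mathbb R). \tag{3}$$

**Theorem 3.3** *For any graph $G$, condition (iv) implies condition (ii).*

**Proof.** Suppose that $A$ is $G$-partial positive definite but $\mu(A)\le0$. Then $B:=A-\mu(A)I$ is also $G$-partial positive definite, and $\mu(B)=0$ by (3). So $B$ has a completion $X\succeq0$, but no positive definite completion.

By (iv) and (2), some $H\in T(X)$ satisfies $\pi(H)=-I$. By (1), we can write $H=(P-X)/t+D$ with $P\succeq0$, $t>0$, $D\in\mathcal S^n$ and $\|D\|<1$. Then
$$X+t(H+I)=P+t(I+D)\succ0.$$
The left side is a completion of $B$, because $\pi(H+I)=0$. This is a contradiction. □

It remains to close the cycle.

**Theorem 3.4** ([8, Thm. 3.7]) *For every finite simple graph $G$, conditions (i), (ii), (iii) and (iv) are equivalent.*

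**Proof.** Theorems 3.2 and 3.3 give (i) ⇒ (iv) ⇒ (ii).

(ii) ⇒ (iii). Let $A$ be $G$-partial positive semidefinite. For every $\varepsilon>0$, the matrix $A+\varepsilon I$ is $G$-partial positive definite, so $\mu(A)+\varepsilon>0$ by (ii) and (3). Hence $\mu(A)\ge0$.

(iii) ⇒ (i). Suppose that $G$ has a chordless cycle, labelled $(1,\dots,k)$, with $k\ge4$. Define $A\in\mathcal S_G$ by $A_{ii}=1$ for all $i$ and $A_{i,i+1}=A_{i+1,i}=1$ for $1\le i<k$, with all other entries zero. A clique contains at most two vertices of the cycle. Each clique block of $A$ is therefore a direct sum of all-ones matrices of order $1$ or $2$, and so is positive semidefinite.

By (iii), $A$ has a completion that is the Gram matrix of unit vectors $p_1,\dots,p_n$. The equations $p_i^Tp_{i+1}=1$ for $i<k$ force $p_1=\dots=p_k$. But $(1,k)$ is an edge, so $p_1^Tp_k=A_{1k}=0$, a contradiction. □

## 4 Explicit Degenerate Completions

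The proof above obtains (iv) ⇒ (i) without exhibiting a degenerate completion. To exhibit one, we use the standard converse of Lemma 2.2.

**Lemma 4.1** *If $X\succeq0$ and $XZ=0$ for some nonzero $Z\in\mathcal S_G$, then $X$ is degenerate.*

**Proof.** Write $Z=\sum_j\lambda_ju_ju_j^T$ with orthonormal $u_j$ and nonzero $\lambda_j$. Then $Xu_j=0$, so by (1) the functional $H\mapsto u_j^THu_j$ is nonnegative on $T(X)$, and hence zero on $\operatorname{lin}T(X)$. Thus $Z$ is orthogonal to $\operatorname{lin}T(X)$ and to its image under $\pi$, and (2) fails. □

**Example 4.2** *(The regular polygon)* Let $(1,\dots,k)$ be a chordless cycle of $G$ with $k\ge4$, and let $F\in\mathcal S^k$ be its adjacency matrix. Put $\theta:=2\pi/k$ and $p_j:=(\cos j\theta,\ \sin j\theta)^T$, and define
$$X:=[\,p_i^Tp_j\,]_{i,j=1}^k\oplus I_{n-k},\qquad Z:=(F-2\cos\theta\,I_k)\oplus0.$$
Then $X\succeq0$ and $0\ne Z\in\mathcal S_G$. A clique meets the cycle in at most two vertices, which are consecutive, and $|\cos\theta|<1$. Hence $\pi(X)$ is $G$-partial positive definite. The identity $p_{j-1}+p_{j+1}=2\cos\theta\,p_j$ gives $XZ=0$, so $X$ is degenerate.

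This is a second, direct proof of (iv) ⇒ (i). Laurent and Varvitsiotis [6, Sec. 3.3, Example 5] use a pair $(X,Z)$ of the same kind on the $5$-cycle to study uniqueness of completions.

**Example 4.3** *(The completion used in [8])* For a chordless cycle $(1,\dots,k)$, the proof of [8, Thm. 3.6] takes the identity matrix and inserts ones at $(1,k-1)$, $(2,k)$ and the transposed positions. The resulting matrix $X$ is degenerate when $k=4$.

Suppose, however, that $G$ is the $k$-cycle with $k\ge5$. In terms of the standard basis, the kernel of $X$ is spanned by $u:=e_1-e_{k-1}$ and $w:=e_2-e_k$. A symmetric $Z$ with $XZ=0$ therefore has the form
$$Z=a\,uu^T+b\,(uw^T+wu^T)+c\,ww^T.$$
Its entries at $(1,k-1)$, $(2,k-1)$ and $(2,k)$ are $-a$, $-b$ and $-c$. None of these pairs is an edge, so $Z\in\mathcal S_G$ forces $Z=0$. By Lemma 2.2, $X$ is nondegenerate.

The reduction to the $4$-cycle in the cited version of [8] thus fails for longer cycles. The statement of the theorem is unaffected, since Theorem 3.4 and Example 4.2 each cover all $k\ge4$.

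## 5 Conclusion

We have proved Qi's characterization and the chordal completion theorem together, using only elementary linear algebra, one compactness argument and a short induction on graphs. Placing nondegeneracy between chordality and completability means that the structure of chordal graphs is needed just once, to select one column of $Z$.
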